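# Real-Time Differentiation as Accurate as the Best Filter in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal differentiator has to be tuned to its signal, yet the true derivative is never available for tuning. We show that tuning can be done online at asymptotically no cost in time-averaged error. Given the outputs of any $K$ causal estimators of the $n$-th derivative, linear or not, a cascade of exponentially weighted averages attains $1+\delta$ times the error of the best one, plus a remainder. For $T$ samples of a signal of smoothness $\gamma$, the optimal remainder has order $(\log K/T)^{(\gamma-n)/(2\gamma)}$. If $\gamma$ is unknown, $\log K$ must be replaced by $\log(KT)$. The cascade attains both rates. It follows that one causal estimator attains the exact asymptotic causal minimax risk across the dense zone of the Besov scale. A second construction needs no smoothness at all. On every signal, its error is within a factor $1+O(1/\log T)$ of that of the best degree-$n$ least-squares filter with length between $T^\zeta$ and $T^{1-\zeta}$, with no additive remainder.

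## 1. Introduction

A controller, a pointing device or a tracker must turn noisy positions into velocities as the samples arrive. Many causal differentiators exist, and each has parameters whose best values depend on the signal. Since the derivative is never revealed, their errors cannot be compared directly.

Murin and Ercan [1] proposed SURDE, which selects or averages a bank of filters using a cost derived from Stein's unbiased risk estimate (SURE). The question behind their work is whether a causal algorithm can perform as well as the best member of the bank. Their oracle inequality leaves this open. A filter of length $N$ for the $n$-th derivative has variance of order $\sigma^2N^{-2n-1}$, and their remainder is at least of the order of the variance of the *shortest* filter. It can exceed the best risk by a factor $(N_{\max}/N_{\min})^{2n+1}$.

At a single time instant, adaptation has an unavoidable price [2, 3]. We show that the price vanishes asymptotically when the error is summed over time.

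### 1.1 Related Work

#### 1.1.1 Causal Differentiators

Chow, Khasminskii and Liptser [4] track derivatives at the minimax rate when the smoothness is known. Seeber and Haimovich [5] construct worst-case optimal differentiators for bounded deterministic noise, given a bound on a higher derivative. Neither work compares performance with the best estimator for the signal at hand.

#### 1.1.2 Adaptive Bandwidth Selection

Lepski's method and the intersection of confidence intervals (ICI) rule [2, 6, 7] can be run causally. Their oracle inequalities lose a constant and a logarithmic factor. Adaptation with the exact constant is known for *noncausal* estimators: for derivatives on Sobolev balls [8], for linear estimators in inverse problems [9], and for the signal itself on Besov balls [10]. These methods transform the entire record.

#### 1.1.3 Unbiased Risk and Aggregation

Optimal rates of aggregation, and their use for adaptation, go back to Nemirovski [11] and Tsybakov [12]. Batch aggregation with indirect observations is studied in [13, 14].

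The closest online results are those of Moon and Weissman [15] and Garber and Hazan [16]. They estimate a bounded signal, rather than its derivative, with cumulative regret $O(\log T)$ against linear filters of a fixed length. That precision is insufficient here. The cumulative risk of the best derivative filter can be of order $\sigma^2TN^{-2n-1}$, which tends to zero when $N\gg T^{1/(2n+1)}$.

Our basic combining step uses three known devices: Leung and Barron's application of Stein's identity to exponential weights [17], the fixed-share update [18], and interleaving to handle delay [19]. The lower bounds use Assouad's method and a two-point argument as in [2, 3].

### 1.2 Main Contributions

**An oracle inequality for arbitrary candidates.** Theorem 1 applies to any causal estimators, including Kalman filters, sliding-mode differentiators and SURDE itself. Only their outputs are used, and the oracle may switch among them. The construction assigns disjoint blocks of lags to different time scales. A noisy fine scale can then inherit the estimate of a coarse scale while adding almost no variance.

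**Minimax optimality and exact adaptation.** Theorem 2 determines the optimal remainder, including its logarithms. Corollary 1 gives what is, to our knowledge, the first exact adaptation result for causal differentiation.

**An oracle inequality for arbitrary signals.** Theorems 3 and 4 remove all assumptions on the signal. For least-squares filters of the type used in the experiments of [1], the guarantee is purely multiplicative and the factor tends to one.

### 1.3 Organization

Section 2 states the model. Section 3 describes the cascade and Section 4 gives its guarantees. Section 5 treats arbitrary signals, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

### 2.1 Notation

Sequences are indexed by $k=1,\dots,T$ and equal zero for $k\le0$. The unit delay is $\mathsf S$, and $\nabla=\mathsf I-\mathsf S$. A causal filter $g=\sum_{u\ge0}g_u\mathsf S^u$ has transfer function $g(z)=\sum_u g_uz^u$. The $\ell_p$ norm of its coefficients is $|g|_p$.

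For a possibly random sequence $b$, put
$$\|b\|_I^2=\sum_{k\in I}\mathbb E\,b_k^2,\qquad \|b\|=\|b\|_{\{1,\dots,T\}}.$$
Thus $\|gb\|\le|g|_1\|b\|$.

Fix a derivative order $n\ge1$ and an integer $r\ge1$, and put $d=n+r$. Positive constants $c,C$ may change from line to line. They depend only on $n,r$ unless stated otherwise.

### 2.2 Signal Model

We observe
$$y_k=x_k+w_k,\qquad k=1,\dots,T,$$
where $x$ is deterministic and the $w_k$ are independent $\mathcal N(0,\sigma^2)$ variables. The target is the sampled derivative $\theta=\nabla^nx$. An estimator $a$ is *causal* if $a_k$ is a function of $y_1,\dots,y_k$. We are given causal *candidates* $a^1,\dots,a^K$.

The roughness of $\theta$ at scale $h$ is measured by the usual $K$-functional and its dyadic sum:
$$\Omega(h)=\inf_{\phi\in\mathbb R^T}\bigl\{\|\theta-\phi\|+h^r\|\nabla^r\phi\|\bigr\},\qquad D(h)=\sum_{j\ge0:\;2^j\le h}\Omega(2^{-j}h).$$

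### 2.3 Derivative Filters

Call a filter $\kappa$ *exact* if $(1-z)^r$ divides $1-\kappa(z)$. Equivalently, it reproduces polynomials of degree below $r$.

Let $\ell_j=d\,2^j$. The blocks
$$B_j=\{\ell_j-d,\dots,2\ell_j-d-1\},\qquad j\ge0,$$
partition the nonnegative lags. The *pilot* $g_j$ fits a polynomial of degree below $d$ by least squares to the samples $y_{k-u}$, $u\in B_j$. It returns $\nabla^n$ of that polynomial at time $k$.

For positive integers $\Delta,M$, define the *predictor*
$$\mathsf F_{\Delta,M}=\mathsf S^\Delta\sum_{t=0}^{r-1}c_t(\mathsf I-\mathsf S^{M\Delta})^t,$$
where the $c_t$ are the Taylor coefficients of $(1-s)^{-1/M}$. This is Newton's extrapolation formula with widely spaced nodes.

**Lemma 1 (Filter estimates).**

(a) If $\kappa$ is exact with lags in $[0,h]$, $h\ge1$, then $\|\kappa\theta-\theta\|\le(1+|\kappa|_1)\,\Omega(h)$.

(b) We have $g_j=\kappa_j\nabla^n$, where $\kappa_j$ is exact with lags in $B_j$, and $\kappa_0=\mathsf I$. Moreover,
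$$|g_j|_2^2\le C\ell_j^{-2n-1},\qquad|\kappa_j|_1\le C,\qquad|\nabla\kappa_j|_1\le C/\ell_j.$$

(c) The predictor is exact, has lags in $[\Delta,rM\Delta]$, and satisfies $|\mathsf F_{\Delta,M}|_1\le1+2^r/M$.

*Proof.* See Appendix A.

### 2.4 Why Per-Sample Selection Is Not Enough

Let $e(N)$ be the estimate from a degree-$n$ least-squares fit of length $N$. Let $\bar e$ be the mean of the $N_0=N_{\min}-n$ most recent raw differences. Up to a term independent of $N$, the cost in [1] is
$$N_0\bigl(e(N)-\bar e\bigr)^2+2N_0\operatorname{Cov}\bigl(e(N),\bar e\bigr).$$
Fix $N_{\min}$ and let constants depend on it. The minimizer $\hat N$ then satisfies $|e(\hat N)-\bar e|\le|e(N_{\min})-\bar e|+C\sigma$.

Now take $x=0$ and a large constant $A$. With probability bounded below, the last $N_{\min}$ samples lie within $\sigma$ of a degree-$n$ polynomial with $n$-th derivative $A\sigma$. On that event $e(\hat N)\ge(A-C)\sigma\ge\sigma$. Hard selection therefore has risk at least $c\sigma^2$ at each $k\ge N_{\min}$, however long the other filters are.

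## 3. The Cascade Estimator

### 3.1 Soft Combining at One Scale

Let $g$ be a pilot filter with lags in $\{s,\dots,s+\ell-1\}$, and put $V=\sigma^2|g|_2^2$. Take finitely many input sequences $b^\alpha$ and a positive prior $\pi$ on their indices. We require that
$$b^\alpha_k\text{ depends only on }y_1,\dots,y_{k-s-\ell}.\tag{1}$$
The inputs are then independent of the current pilot noise. Hence $(b_k^\alpha-(gy)_k)^2$ is, up to a common constant, an unbiased estimate of their risk for $(gx)_k$.

**Algorithm 1 (Combiner with offset $s$ and period $\ell$).** At each time $k$:

1. Set $\bar W_k=\pi$ if $k\le\ell$. Otherwise set $\bar W_k=(1-1/T)W_{k-\ell}+\pi/T$.
2. Set $W_k(\alpha)=Z_k^{-1}\bar W_k(\alpha)\exp\{-(b_k^\alpha-(gy)_k)^2/(4V)\}$, where $Z_k$ normalizes the weights.
3. Return $z_k=\sum_\alpha W_k(\alpha)b_k^\alpha$.

**Proposition 1.** The output $z_k$ depends only on $y_1,\dots,y_{k-s}$. Let $\mathcal P$ be a deterministic partition of $\{1,\dots,T\}$ into $m$ intervals. Let $b$ coincide with a fixed input $b^{\alpha(I)}$ on each $I\in\mathcal P$. Then
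$$\|z-gx\|^2\le\|b-gx\|^2+4\ell V\Bigl(2\sum_{I\in\mathcal P}\log\frac1{\pi(\alpha(I))}+(m-1)\log T\Bigr).\tag{2}$$

*Proof.* See Appendix B.

No bound on the signal or the inputs is needed. Also, an input whose prior mass is close to one can be followed at almost no cost. The cascade exploits this second property.

### 3.2 Combining Across Scales

**Algorithm 2 (Cascade).** Choose a largest scale $H$, by default $H=T$. Let $J\ge0$ be minimal with $\ell_J\ge H$. Put $t_j=J-j+1$ and $z^{J+1}=0$.

At each time, for $j=J,\dots,0$, compute $z^j$ by Algorithm 1 with pilot $g_j$, offset $\ell_j-d$ and period $\ell_j$. The inputs are:

- the sequences $\mathsf F_{2\ell_j,2^u}\,a^i$, for $1\le i\le K$ and $0\le u<t_j$, each with prior mass $4^{-(n+1)t_j}/K$;
- the sequence $z^{j+1}$, with all remaining mass.

Return $\hat\theta=z^0$.

Condition (1) holds at every level. Level $j$ requires a delay of $2\ell_j-d$. The predictors have delay $2\ell_j$. By Proposition 1, $z^{j+1}$ already has delay $\ell_{j+1}-d=2\ell_j-d$, so it passes to the next level without further filtering.

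### 3.3 Computational Complexity

Each predictor has at most $r$ taps. Each pilot is a linear combination of $d$ sliding moments, which can be updated recursively. Beyond running the candidates, the cascade uses $O(K\log^2H)$ arithmetic operations per sample and $O(KH)$ memory.

## 4. Oracle Inequality for Arbitrary Candidates

### 4.1 An Oracle Inequality

For an interval $I$, let $I^+$ be $I$ together with the $\lfloor h\rfloor$ preceding times.

**Theorem 1 (Oracle inequality for the cascade).** Let $0<\delta\le1$ and $rd\,2^{r+2}/\delta\le h\le H$. For every signal and all causal candidates,
$$\|\hat\theta-\theta\|\le(1+\delta)\min_i\|a^i-\theta\|+CD(h)+\frac{C\sigma}{(\delta h)^n}\sqrt{\log\frac{2KH}{\delta h}}.\tag{3}$$
More generally, for every partition $\mathcal P$ into $m$ intervals and all indices $i(I)$,
$$\begin{aligned}\|\hat\theta-\theta\|\le{}&(1+\delta)\Bigl(\sum_{I\in\mathcal P}\|a^{i(I)}-\theta\|_{I^+}^2\Bigr)^{1/2}+CD(h)\\&+\frac{C\sigma}{(\delta h)^n}\sqrt{m\log\frac{2KH}{\delta h}+(m-1)\log T}.\end{aligned}\tag{4}$$
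The algorithm does not depend on $\delta$, $h$ or $\mathcal P$.

*Proof.* See Appendix C.

**Remark 1 (Size of the remainder).** A filter of length $h$ has stochastic error of order $\sigma h^{-n}\sqrt{T/h}$. In (3), the number of windows $T/h$ is replaced by a logarithm. This permits a scale $h$ much shorter than the best window, at which the bias term is also small.

**Remark 2 (Noise level).** Proposition 1 needs only an upper bound on the pilot variance. Theorem 1 therefore holds with any $\bar\sigma\ge\sigma$ used in both the algorithm and the bound. Overestimating the noise does not affect the leading constant.

### 4.2 Minimax Optimality

Let $x_k=f(k/T)$, where $f$ vanishes on $(-\infty,0]$. In physical units, the root mean squared error is
$$\mathcal E(a,f)=T^{n-1/2}\|a-\theta\|.$$

For $n<\gamma\le d$, let $\mathcal N_\gamma(L)$ consist of those $f$ with the following property. For each $t\in(0,1]$ there is an $f_t$, also vanishing on $(-\infty,0]$, such that
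$$|f^{(n)}-f_t^{(n)}|_{L_2}+t^r|f_t^{(d)}|_{L_2}\le Lt^{\gamma-n}.$$
Weak derivatives and norms are taken on $(-\infty,1]$. This is a Nikolskii class, and it contains Sobolev and Hölder balls of smoothness $\gamma$ for signals starting at rest. Put
$$\psi_\gamma(\Lambda)=(\Lambda/T)^{(\gamma-n)/(2\gamma)}.$$

**Theorem 2 (Optimal remainder).** Fix $\gamma,L,\sigma$, on which the constants may depend. Let $T$ be large, $K\ge2$ and $\log K\le T^{1/(2\gamma+1)}$.

(a) Take $H=T(\log K/T)^{1/(2\gamma)}$. For all causal candidates, all $f\in\mathcal N_\gamma(L)$ and all $\delta\in[T^{-1/4},1]$,
$$\mathcal E(\hat\theta,f)\le(1+\delta)\min_i\mathcal E(a^i,f)+C\delta^{-n-1}\psi_\gamma(\log K).$$
With $H=T$, which uses no knowledge of $\gamma$, the same holds with $\psi_\gamma(\log(KT))$.

(b) There are $K$ signals in $\mathcal N_\gamma(L)$ and $K$ deterministic candidates such that each signal has a candidate with zero error, while every estimator has error at least $c\,\psi_\gamma(\log K)$ on one of the signals.

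(c) For each fixed $\epsilon>0$ and large $T$, there is an $f_1\in\mathcal N_\gamma(L)$ such that every estimator $a$ with $\mathcal E(a,0)\le T^{-\epsilon}\psi_\gamma(1)$ has $\mathcal E(a,f_1)\ge c_\epsilon\psi_\gamma(\log T)$.

Parts (b) and (c) also cover noncausal estimators.

*Proof.* See Appendix D.

To apply (c), take as candidates the derivatives of $0$ and $f_1$. A rule attaining either rate in (a) for some $\gamma'>\gamma$ satisfies the hypothesis of (c). The additional $\log T$ is therefore necessary when the smoothness is unknown.

**Remark 3 (Tracking a changing oracle).** For $n=1$ and $\gamma=2$, the minimax error has order $T^{-1/5}$, and the record contains about $T^{1/5}$ optimal windows. For fixed $\delta$ and polynomial $K$, the optimized remainder in (4) has order $(m\log T/T)^{1/4}$ in physical units. It is $o(T^{-1/5})$ whenever $m=o(T^{1/5}/\log T)$. Up to a logarithm, the oracle may change filters once per window.

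### 4.3 Exact Adaptation

Fix a $C^d$ orthonormal wavelet $\chi$ supported in $[0,A]$, with $A$ an integer. The Besov body $\mathcal B(\beta,p,q,L)$ consists of the functions
$$f=\sum_{j\ge0}\sum_{0\le u<2^j}c_{ju}2^{j/2}\chi(2^j\cdot-u),\qquad\Bigl|\bigl(2^{j(\beta+1/2-1/p)}|c_{j\cdot}|_p\bigr)_j\Bigr|_q\le L.$$
Its causal minimax risk is
$$R_T(\mathcal B)=\inf_{a\text{ causal}}\ \sup_{f\in\mathcal B}\mathcal E(a,f).$$

**Corollary 1 (Exact causal adaptation).** Let $(\beta,1/p,1/q,L)$ range over a compact subset of the dense zone
$$n<\beta<d,\qquad 1\le p,q\le\infty,\qquad L>0,\qquad\beta+\tfrac12>\frac{2n+1}{p}.$$
For large $T$, a single causal estimator satisfies
$$\sup_{f\in\mathcal B}\mathcal E(\hat\theta,f)\le(1+CT^{-c})\,R_T(\mathcal B)$$
for all these bodies simultaneously. The constants also depend on the compact set, $\chi$ and $\sigma$.

*Proof.* See Appendix D.

This is an existence result. It feeds the cascade with nearly minimax estimators of the individual bodies, which need not be explicit.

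## 5. Oracle Inequality for Arbitrary Signals

### 5.1 Removing the Smoothness Requirement

If the signal contains a fast vibration that all candidates ignore, $D(h)$ can be as large as their error. We now replace the roughness of the signal by that of the candidate,
$$\rho(a,h)=\max_{0\le u\le h}\|a-\mathsf S^ua\|.$$

The obstacle is the phase of a causal pilot: being close to $\kappa\theta$ need not help in estimating $\theta$. However, an average of pilots over many octaves has an almost real frequency response. Applying that average once more to the combiner's output converts (2) into a guarantee for $\theta$ itself.

Fix $\eta\in(0,1)$ and let $T$ be large. Put
$$\nu=\Bigl\lfloor\frac{\eta\log_2T}{3n+1}\Bigr\rfloor,\qquad\bar\kappa_\tau=\frac1\nu\sum_{j=2\tau\nu}^{(2\tau+1)\nu-1}\kappa_j,\qquad h_\tau=\ell_{(2\tau+1)\nu}.$$

**Algorithm 3 (Phase-corrected cascade).** Let $\tau_*$ be maximal with $h_{\tau_*}\le T$, and put $\tilde\theta^{\tau_*+1}=0$. At each time, for $\tau=\tau_*,\dots,0$:

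1. Run Algorithm 1 with pilot $\bar\kappa_\tau\nabla^n$, offset $0$ and period $h_\tau$. Give mass $T^{-2n}/(2K)$ to each input $\mathsf S^{h_\tau}a^i$, and the rest to $\mathsf S^{h_\tau}\tilde\theta^{\tau+1}$.
2. Apply $\bar\kappa_\tau$ to its output to obtain $\tilde\theta^\tau$.

Return $\tilde\theta=\tilde\theta^0$.

**Theorem 3.** For $T\ge T_0$, every signal, every causal candidate $a^i$ and every $h\in[T^\eta,T]$,
$$\|\tilde\theta-\theta\|\le\Bigl(1+\frac C{\log T}\Bigr)\|a^i-\theta\|+C\rho(a^i,h)+C\sigma T^\eta h^{-n}\sqrt{\log(KT)}.\tag{5}$$
Here $C$ and $T_0$ depend only on $n,r,\eta$.

*Proof.* See Appendix E.

### 5.2 The Least-Squares Filter Bank

Let $v_N$ be the filter that returns the $n$-th derivative of the degree-$n$ least-squares fit to the last $N$ samples. For these filters, both remainders in (5) are negligible compared with the filter's own error, whatever the signal.

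**Theorem 4 (The best window on every signal).** Fix $0<\zeta<1/2$. Run Algorithm 3 with $\eta=\zeta/(2n+4)$ on the candidates $v_Ny$, $T^\zeta\le N\le T^{1-\zeta}$. For $T\ge T_0$, every $\sigma>0$ and every $x\in\mathbb R^T$,
$$\sum_{k=1}^T\mathbb E(\tilde\theta_k-\theta_k)^2\le\Bigl(1+\frac C{\log T}\Bigr)\min_{T^\zeta\le N\le T^{1-\zeta}}\ \sum_{k=1}^T\mathbb E\bigl((v_Ny)_k-\theta_k\bigr)^2.$$
Here $C$ and $T_0$ depend only on $n,r,\zeta$.

*Proof.* See Appendix F.

**Remark 4 (Comparison with SURDE and ICI).** The pointwise ICI bound has a growing multiplicative factor. The bound in [1] has an additive term governed by the shortest window and constants that depend on the signal. For time-summed error, Theorem 4 has none of these losses. Its constants do not depend even on the signal's amplitude.

## 6. Conclusion

A causal differentiator can match the best member of a bank without seeing the derivative. For arbitrary candidates, we determined the optimal remainder on smooth signals and obtained exact minimax adaptation. For least-squares filters, the comparison holds uniformly over all signals.

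The results concern expected, time-summed error under white Gaussian noise. We have not optimized the constants or tested the algorithms numerically, and we do not know whether the term $1/\log T$ in Theorem 4 can be improved.

## References

[1] Y. Murin and A. O. Ercan, "Adaptive derivative estimation via Stein's unbiased risk," arXiv:2606.09829, 2026.

[2] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1990.

[3] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, 1996.

[4] P.-L. Chow, R. Khasminskii and R. Liptser, "Tracking of signal and its derivatives in Gaussian white noise," *Stochastic Process. Appl.*, 1997.

[5] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[6] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, 1997.

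[7] V. Katkovnik, "A new method for varying adaptive bandwidth selection," *IEEE Trans. Signal Process.*, 1999.

[8] S. Efromovich, "Simultaneous sharp estimation of functions and their derivatives," *Ann. Statist.*, 1998.

[9] L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov, "Oracle inequalities for inverse problems," *Ann. Statist.*, 2002.

[10] C.-H. Zhang, "General empirical Bayes wavelet methods and exactly adaptive minimax estimation," *Ann. Statist.*, 2005.

[11] A. Nemirovski, "Topics in non-parametric statistics," *Lecture Notes in Math.* 1738, 2000.

[12] A. B. Tsybakov, "Optimal rates of aggregation," *COLT*, 2003.

[13] A. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, 2012.

[14] A. Juditsky and A. Nemirovski, "Aggregating estimates by convex optimization," arXiv:2107.07836, 2021.

[15] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Process.*, 2009.

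[16] D. Garber and E. Hazan, "Universal MMSE filtering with logarithmic adaptive regret," arXiv:1111.1136, 2011.

[17] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, 2006.

[18] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[19] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

## Appendix A. Proof of Lemma 1

Suppose a polynomial of degree at most $h$ is divisible by $1-z$. The quotient has at most $h$ coefficients, each a partial sum of the original ones. Division by $1-z$ therefore multiplies the $\ell_1$ norm by at most $h$.

**(a)** Write $\mathsf I-\kappa=G\nabla^r$, where $|G|_1\le h^r(1+|\kappa|_1)$. For any $\phi$,
$$(\mathsf I-\kappa)\theta=(\mathsf I-\kappa)(\theta-\phi)+G\nabla^r\phi.$$
Take norms and minimize over $\phi$.

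**(b)** Let $p(t)=P(t/\ell_j)$ have degree below $d$. Split $B_j$ into $2^j$ progressions of $d$ points with spacing $\ell_j/d$. Lagrange interpolation on any one of them bounds $\max_{[-2,0]}|P^{(n)}|^2$ by $C$ times the sum of $p(-u)^2$ over that progression. Averaging over the progressions gives
$$|\nabla^np(0)|^2\le\ell_j^{-2n}\max_{[-2,0]}|P^{(n)}|^2\le C\ell_j^{-2n-1}\sum_{u\in B_j}p(-u)^2.$$
Least-squares fitting is an orthogonal projection. Hence $|g_j|_2^2\le C\ell_j^{-2n-1}$, and $|g_j|_1\le C\ell_j^{-n}$.

The filter $g_j-\nabla^n$ annihilates polynomials of degree below $d$, so its transfer function is divisible by $(1-z)^d$. Thus $\kappa_j(z)=g_j(z)/(1-z)^n$ is exact and has lags in $B_j$. Dividing $n-1$ and $n$ times gives the bounds on $|\nabla\kappa_j|_1$ and $|\kappa_j|_1$. Finally, $g_0-\nabla^n$ has degree below $d$, so it vanishes.

**(c)** Near $z=1$, put $s=1-z^{M\Delta}$. Then
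$$z^{-\Delta}=(1-s)^{-1/M}=\sum_{t<r}c_ts^t+O(|1-z|^r),$$
which proves exactness. We have $c_0=1$, and for $t\ge1$,
$$0<c_t=\frac1M\prod_{i=1}^{t-1}\frac{i+1/M}{i+1}\le\frac1M.$$
This gives the norm bound. The lags are read off from the definition. ∎

## Appendix B. Proof of Proposition 1

By induction, $W_k$ and $z_k$ depend only on the samples up to $k-s$. Hence $\bar W_k$ and all $b_k^\alpha$ depend only on the samples up to $k-s-\ell$.

**1) One step.** Condition on the latter samples and drop the index $k$. Write $P=(gy)_k=\mu+\xi$, where $\mu=(gx)_k$. The variable $\xi$ is independent of the conditioning and is centered Gaussian with variance at most $V$.

Put $U=\sum_\alpha W(\alpha)(b^\alpha-z)^2$. The output $z$ is a bounded smooth function of $P$, with $\partial z/\partial P=U/(2V)$. Stein's identity gives $2\,\mathbb E[\xi(z-\mu)]\le\mathbb EU$. Since
$$(z-\mu)^2+\xi^2=(z-P)^2+2\xi(z-\mu),$$
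we obtain
$$\mathbb E(z-\mu)^2+\mathbb E\xi^2\le\mathbb E\sum_\alpha W(\alpha)(b^\alpha-P)^2\le-4V\,\mathbb E\log Z.\tag{6}$$
The last step holds because the weighted sum equals $-4V\log Z-4V\,\mathrm{KL}(W\|\bar W)$. All terms in (6) are nonnegative, so we may remove the conditioning.

**2) Summation.** Write $\alpha_k=\alpha(I)$ for $k\in I$. The update rule gives
$$-4V\log Z_k=(b_k-P_k)^2+4V\log\frac{W_k(\alpha_k)}{\bar W_k(\alpha_k)}.\tag{7}$$
Sum the last logarithm over one residue class modulo $\ell$. The final numerator is at most one. The first denominator is the prior mass of the first index used. What remains are the terms
$$\log\bigl(W_{k-\ell}(\alpha_{k-\ell})/\bar W_k(\alpha_k)\bigr).$$

If $k-\ell$ and $k$ lie in the same interval, with index $\alpha$, then
$$\bar W_k(\alpha)\ge W_{k-\ell}(\alpha)\bigl(1-1/T+\pi(\alpha)/T\bigr)\ge W_{k-\ell}(\alpha)\,\pi(\alpha)^{1/T}.$$
All such steps in one interval contribute at most $\log(1/\pi(\alpha))$. Entering a new interval contributes at most $\log(T/\pi(\alpha_k))$, and this happens at most $m-1$ times.

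Each of the $\ell$ classes therefore contributes at most the parenthesis in (2). By independence, $\mathbb E(b_k-P_k)^2=\mathbb E(b_k-\mu_k)^2+\mathbb E\xi_k^2$. Summing (6) and (7) proves (2). ∎

## Appendix C. Proof of Theorem 1

It suffices to prove (4), since (3) is the case $m=1$.

**1) Choice of level.** Let $M=2^u$ be the smallest power of two with $M\ge2^r/\delta$. Let $j$ be maximal with $2rM\ell_j\le h$. The lower bound on $h$ ensures that $j\ge0$, and maximality gives $\ell_j\ge c\delta h$. Also, $\ell_{j+u}\le h\le\ell_J$, so $u<t_j$.

Thus, with $\mathsf F=\mathsf F_{2\ell_j,M}$, each $\mathsf Fa^i$ is an input at level $j$. Since $\ell_J<2H$, its prior mass satisfies
$$\log(1/\pi)\le C\log\frac{2KH}{\delta h}.$$

**2) Error at that level.** Let $b=\mathsf Fa^{i(I)}$ on each $I$. The filter $\mathsf F$ has lags at most $h$, and $|\mathsf F|_1\le1+\delta$. Therefore
$$\|b-\mathsf F\theta\|^2\le(1+\delta)^2\sum_I\|a^{i(I)}-\theta\|_{I^+}^2.$$
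Lemma 1 gives $\|\mathsf F\theta-\kappa_j\theta\|\le C\Omega(h)$ and $\ell_j\sigma^2|g_j|_2^2\le C\sigma^2(\delta h)^{-2n}$. Since $g_jx=\kappa_j\theta$, Proposition 1 bounds $\|z^j-\kappa_j\theta\|$ by the right side of (4).

**3) Passage through finer levels.** At a level $l<j$, the input $z^{l+1}$ has prior mass $1-t_l4^{-(n+1)t_l}\ge15/16$. Apply (2) with this input and $m=1$. The square root of the penalty is at most
$$C\sigma\ell_l^{-n}\sqrt{t_l}\,2^{-(n+1)t_l}\le C\sigma\ell_J^{-n}\sqrt{t_l}\,2^{-t_l}.$$
Consequently,
$$\|z^l-\kappa_l\theta\|\le\|z^{l+1}-\kappa_{l+1}\theta\|+\|(\kappa_{l+1}-\kappa_l)\theta\|+C\sigma H^{-n}\sqrt{t_l}\,2^{-t_l}.$$
By Lemma 1, the middle term is at most $C\Omega(2^{l+1-j}h)$. Summing over $l<j$ adds at most $CD(h)+C\sigma H^{-n}$, which is absorbed in (4). Since $\kappa_0=\mathsf I$, the theorem follows. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

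### D.1 Upper Bound

For $s\ge1$, the $s$-th difference of the samples of $f$ is $T^{-s}$ times a B-spline average of $f^{(s)}$. Integer translates of a B-spline sum to one, so Jensen's inequality gives
$$\|\nabla^sx\|\le T^{1/2-s}|f^{(s)}|_{L_2}.$$
Apply this to $f-f_t$ with $s=n$, and to $f_t$ with $s=d$. We obtain $T^{n-1/2}\Omega(tT)\le Lt^{\gamma-n}$, and hence $T^{n-1/2}D(tT)\le Ct^{\gamma-n}$.

For the two choices of $H$, take $\Lambda=\log K$ and $\Lambda=\log(KT)$ respectively. Put $t=(\Lambda/T)^{1/(2\gamma)}$ and $h=tT$. Since $\gamma>1$, we have $\sqrt T\le h\le H$ for large $T$, so (3) applies. Its remainder in physical units is at most
$$Ct^{\gamma-n}+C\delta^{-n-1}t^{-n}\sqrt{\Lambda/T}\le C\delta^{-n-1}\psi_\gamma(\Lambda).$$
This proves (a).

### D.2 Lower Bounds

Fix a nonzero $C^d$ function $\varphi$ with compact support in $(0,1)$. For $mt\le1$, amplitude $b>0$ and $\varepsilon\in\{0,1\}^m$, put
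$$f_\varepsilon(s)=b\sum_{i=0}^{m-1}\varepsilon_i\,\varphi(s/t-i),\qquad\lambda=b^2tT.$$
When $tT$ is large, the sampled bumps have disjoint supports, and so do their $n$-th differences. Riemann sums show that a single bump satisfies
$$\sum_kx_k^2\le C\lambda,\qquad T^{2n-1}\sum_k\theta_k^2\asymp\lambda T^{-1}t^{-2n}.\tag{8}$$

For $l\le d$ we have $|f_\varepsilon^{(l)}|_{L_2}\le C\sqrt{m\lambda/T}\,t^{-l}$. Approximate $f_\varepsilon$ by itself at scales below $t$, and by zero at larger scales. This shows that
$$m\lambda/T\le c\,t^{2\gamma}\quad\Longrightarrow\quad f_\varepsilon\in\mathcal N_\gamma(L).\tag{9}$$

Give $\varepsilon$ the uniform prior. Its bits affect disjoint samples, so they remain independent under the posterior. If $\lambda\le1$, each bit has Bayes squared error at least $c$, by the first bound in (8). Every estimator therefore satisfies
$$\max_\varepsilon\mathcal E(a,f_\varepsilon)^2\ge c\,m\lambda T^{-1}t^{-2n}.\tag{10}$$

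**Part (b).** Take $m=\lfloor\log_2K\rfloor$, $t=\frac14(m/T)^{1/(2\gamma)}$, and $\lambda$ a small constant. The restriction on $K$ gives $mt\le1$, and (9) applies. Use the sampled derivatives of the $f_\varepsilon$ as candidates, with repetitions if $2^m<K$. Then (10) proves (b).

**Part (c).** Take $m=1$, $t=(\log T/T)^{1/(2\gamma)}$ and $\lambda=c_1\log T$, with $c_1$ small. Let $f_1$ be the single bump, which lies in $\mathcal N_\gamma(L)$ by (9). By (8), its derivative has size
$$\Delta=T^{n-1/2}|\theta|_2\asymp\sqrt{c_1}\,\psi_\gamma(\log T).$$
Let $G$ be the event $T^{n-1/2}|a|_2\ge\Delta/2$. Markov's inequality gives $\mathbb P_0(G)=O(T^{-2\epsilon})$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P_{f_1}(G)^2\le\mathbb P_0(G)\exp(|x|_2^2/\sigma^2)=O(T^{-2\epsilon+Cc_1}).$$
This tends to zero for small $c_1$. Outside $G$, the error under $f_1$ is at least $\Delta/2$. This proves (c). ∎

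### D.3 Proof of Corollary 1

All constants below are uniform on the compact parameter set.

**1) Embedding.** Put $\gamma=\beta-(1/p-1/2)_+$. The parameter conditions give $n(2\beta+1)/(2n+1)<\gamma<d$. In particular $\gamma>n$, and for some uniform $\epsilon>0$,
$$\frac{\gamma-n}{2\gamma}\ge\frac{\beta-n}{2\beta+1}+\epsilon.\tag{11}$$
For $f\in\mathcal B$ we have $|c_{j\cdot}|_2\le L2^{-j\gamma}$. For $l\le d$, the $l$-th derivative of level $j$ therefore has $L_2$ norm at most $C2^{j(l-\gamma)}$. Taking $f_t$ to be the sum of the levels with $2^j\le1/t$ shows that $\mathcal B\subset\mathcal N_\gamma(C)$.

**2) Size of the minimax risk.** In (10), take $\varphi(s)=\chi((A+2)s-1)$ and
$$t=(A+2)2^{-j}\asymp T^{-1/(2\beta+1)},\qquad m=\lfloor1/t\rfloor,\qquad b=ct^\beta.$$
The bumps are wavelets of level $j$. For small $c$, every $f_\varepsilon$ belongs to $\mathcal B$, and $\lambda\le1$ is bounded away from zero. With (11), this gives
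$$R_T(\mathcal B)\ge cT^{-(\beta-n)/(2\beta+1)}\ge cT^\epsilon\psi_\gamma(1).\tag{12}$$

**3) A finite bank.** Let $\varrho=T^{-2n-3}$. Take a $\varrho^2$-net of the parameter set with polynomially many points. Let $\mathcal B'$ be the body at the net point nearest to the parameters of $\mathcal B$.

Level $j$ has supremum norm at most $C2^{-j/2}$. Truncating at level $C\log T$ therefore changes any of our functions by at most $\varrho$. On truncated sequences, the norms defining $\mathcal B$ and $\mathcal B'$, divided by their radii, differ by a factor at most $\exp(C\varrho^2\log T)\le1+C\varrho$. After truncating and rescaling, every member of either body is within $C\varrho$ of the other body in supremum norm.

All targets satisfy $|\theta_k|\le C$, so estimators may be clipped to this range without increasing their risk. Moving $f$ by $C\varrho$ changes the law of the data by at most $C\sqrt T\varrho$ in total variation. For a clipped estimator, it changes $\mathcal E^2$ by at most $CT^{2n+1/2}\varrho\le CT^{-2}$.

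For each net point, choose a clipped causal estimator whose worst squared error is within $T^{-2}$ of minimax. By the last two paragraphs, the one chosen for $\mathcal B'$ has squared error at most $R_T(\mathcal B)^2+CT^{-2}$ throughout $\mathcal B$.

Apply Theorem 2(a) to this bank, with $H=T$ and $\delta=T^{-c}$ for small $c$. Since $\log K=O(\log T)$, the claim follows from (12). ∎

## Appendix E. Proof of Theorem 3

### E.1 One Stage

**Lemma 2.** Suppose that $\mathsf S^{h_\tau}a$ is an input to stage $\tau$, with prior mass $\pi_a$. Put $V_\tau=\sigma^2|\bar\kappa_\tau\nabla^n|_2^2$ and
$$\varepsilon=\frac{\|a-\theta\|}{\nu}+\rho(a,h_\tau)+\sqrt{h_\tau V_\tau\log(1/\pi_a)}.$$
Then $\|\tilde\theta^\tau-\theta\|\le\|a-\theta\|+C\varepsilon$. If $\tau\ge1$, then also $\rho(\tilde\theta^\tau,h_{\tau-1})\le C\varepsilon$.

*Proof.* Write $\kappa=\bar\kappa_\tau$ and $e=a-\theta$. The filters $\kappa$ and $\kappa\nabla^n$ have lags below $h_\tau$. Also $\kappa(1)=1$ and $|\kappa|_1\le C$.

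**1) The filter is almost symmetric.** By Lemma 1(b), for $|\omega|\le\pi$,
$$|\kappa_j(e^{i\omega})-1|\le C\ell_j|\omega|,\qquad|\kappa_j(e^{i\omega})|\le\frac C{\ell_j|\omega|}.$$
Summing two geometric series gives
$$\sum_j\bigl|\kappa_j(e^{i\omega})-\mathbf 1\{\ell_j|\omega|\le1\}\bigr|\le C.$$
Let $\mathsf Q$ be the $T\times T$ Toeplitz matrix whose symbol is the average of these indicators over the $\nu$ indices of the stage. It is symmetric, and $0\preceq\mathsf Q\preceq\mathsf I$. The operator norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. Hence
$$\|\kappa-\mathsf Q\|_{\mathrm{op}}\le C/\nu.\tag{13}$$

**2) Error of the combiner.** Let $z$ be its output and put $u=z-\kappa\theta$. We have
$$\mathsf S^{h_\tau}a-\kappa\theta=\kappa e+(\mathsf S^{h_\tau}-\kappa)a.$$
Any filter $G$ with $G(1)=0$ and lags at most $h_\tau$ satisfies
$$\|Ga\|\le|G|_1\,\rho(a,h_\tau).\tag{14}$$
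Proposition 1, together with (13) and (14), gives
$$\|u\|\le\|\mathsf Qe\|+C\varepsilon.\tag{15}$$

**3) Error after filtering.** Since $\theta=a-e$,
$$\kappa z-\theta=\kappa u+(\mathsf I-\kappa^2)e-(\mathsf I+\kappa)(\mathsf I-\kappa)a.$$
By (13)–(15), the norm of this sequence is at most $\|\mathsf Qu+(\mathsf I-\mathsf Q^2)e\|+C\varepsilon$.

The block row $[\,\mathsf Q,\ (\mathsf I-\mathsf Q^2)^{1/2}\,]$ has operator norm one. Apply it to the pair $(u,(\mathsf I-\mathsf Q^2)^{1/2}e)$. Using (15) and $\|\mathsf Qe\|\le\|e\|$, we get
$$\|\mathsf Qu+(\mathsf I-\mathsf Q^2)e\|^2\le\|u\|^2+\|e\|^2-\|\mathsf Qe\|^2\le(\|e\|+C\varepsilon)^2.$$
This proves the first claim.

**4) Roughness of the output.** The identity $z-a=u-\kappa e-(\mathsf I-\kappa)a$ gives $\|z-a\|\le C(\|e\|+\varepsilon)$. Lemma 1(b) gives $h_{\tau-1}|\nabla\kappa|_1\le C2^{-\nu}$. Applying (14) to $\nabla\kappa$, we obtain
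$$\rho(\kappa z,h_{\tau-1})\le h_{\tau-1}\|\nabla\kappa z\|\le C2^{-\nu}\bigl(\|z-a\|+\rho(a,h_\tau)\bigr)\le C\varepsilon.\qquad∎$$

### E.2 Completion of the Proof

For large $T$ we have $\nu\asymp\log T$ and $h_0=d\,2^\nu\le T^\eta$. The number of stages is bounded in terms of $n$ and $\eta$. Lemma 1(b) gives
$$\sqrt{h_\tau V_\tau}\le C\sigma\,2^{\nu(n+1/2)}h_\tau^{-n}.\tag{16}$$
Put $E=\|a^i-\theta\|$ and
$$R=E/\nu+\rho(a^i,h)+\sigma T^\eta h^{-n}\sqrt{\log(KT)}.$$

Choose $\tau\le\tau_*$ with $h_\tau\le h<4^\nu h_\tau$. At this stage, (16) is at most $C\sigma2^{\nu(3n+1/2)}h^{-n}\le C\sigma T^\eta h^{-n}$. Lemma 2 with $a=a^i$ gives
$$\|\tilde\theta^\tau-\theta\|\le E+CR,\qquad\rho(\tilde\theta^\tau,h_{\tau-1})\le CR,\tag{17}$$
where the second bound is needed only if $\tau\ge1$.

At each finer stage, apply Lemma 2 to the preceding output. Its prior mass satisfies $\log(1/\pi_a)\le T^{-2n}$. By (16), the last term of $\varepsilon$ is at most $C\sigma T^{\eta-n}\le CR$. By (17), the other two terms are also at most $CR$. Thus (17) passes to the next stage with a larger constant.

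After boundedly many stages, $\|\tilde\theta-\theta\|\le E+CR$, which is (5). ∎

## Appendix F. Proof of Theorem 4

Fix $N$ in the stated range. Write $v=v_N$ and $E=\|vy-\theta\|$.

**1) Form of the filter.** Define the probability vector
$$\kappa_u=c_N\prod_{l=1}^n(u+l)(N-l-u),\qquad0\le u<N-n,$$
where $c_N\asymp N^{-2n-1}$. The product vanishes at the $n$ integers on either side of this range. Hence the coefficients of $\kappa\nabla^n$ form a polynomial of degree $n$ on $\{0,\dots,N-1\}$ and vanish elsewhere. This filter also returns the correct $n$-th derivative of every polynomial of degree at most $n$. These two properties characterize the least-squares filter, so $v=\kappa\nabla^n$.

The formula gives $\kappa_u\ge c/N$ on the middle third of the window, and
$$|\nabla\kappa|_1\le C/N,\qquad|v|_\infty+|\nabla v|_1\le CN^{-n-1}.$$
Also, $n!=|\sum_uv_uu^n|\le|v|_2N^{n+1/2}$. Since $N\le T/2$ for large $T$,
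$$E^2=\|(\mathsf I-\kappa)\theta\|^2+\|vw\|^2,\qquad\|vw\|^2\ge c\sigma^2TN^{-2n-1}.\tag{18}$$

**2) Roughness of the noise part.** For $u\le h$,
$$|v-\mathsf S^uv|_2^2\le2|v|_\infty\,h\,|\nabla v|_1\le ChN^{-2n-2}.$$
By (18), $\rho(vw,h)\le C\sqrt{h/N}\,E$.

**3) Roughness of the signal part.** We claim that for $|\omega|\le\pi$,
$$|1-\kappa(e^{i\omega})|\ge c\min(1,N|\omega|).\tag{19}$$
If $N|\omega|\le1$, the imaginary part has modulus $\sum_u\kappa_u\sin(u|\omega|)\ge cN|\omega|$. Otherwise, let $U$ be the number of lags in the middle third of the window. Restricting the sum to those lags gives
$$\sum_u\kappa_u(1-\cos u\omega)\ge c\Bigl(1-\Bigl|\frac{\sin(U\omega/2)}{U\sin(\omega/2)}\Bigr|\Bigr)\ge c.$$
This proves (19).

Consider the rational function
$$G(z)=\frac{(1-z)\kappa(z)}{1-\kappa(z)}.$$
It has no pole in the open unit disc, because $|\kappa(z)|<1$ there. On the unit circle, its numerator has modulus at most $\min(|\omega|,C/N)$. By (19), the singularity at $z=1$ is removable and $|G|\le C/N$ on the circle.

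Thus $G(\mathsf S)$ is a causal filter of operator norm at most $C/N$, and $\nabla\kappa=G(\mathsf S)(\mathsf I-\kappa)$. For every signal, it follows that
$$\rho(\kappa\theta,h)\le h\|\nabla\kappa\theta\|\le C(h/N)\|(\mathsf I-\kappa)\theta\|\le C(h/N)E.$$

**4) Choice of scale.** Take $h=NT^{-\eta}$, which lies in $[T^\eta,T]$. Steps 2 and 3 give $\rho(vy,h)\le CT^{-\eta/2}E$.

Since $K\le T$ and $T/N\ge T^\zeta$, (18) bounds the last term of (5) by
$$CT^{(n+1)\eta-\zeta/2}\sqrt{\log T}\;E=CT^{-\eta}\sqrt{\log T}\;E.$$
Hence $\|\tilde\theta-\theta\|\le(1+C/\log T)E$. Squaring and minimizing over $N$ proves the theorem. ∎
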